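\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bPhi}{\overline{\Phi}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Per}{\operatorname{Per}}

\title{\bf When Is the Area under a $p$-value Curve a $p$-value?\\ Power Means of Interim Wald Tests with Streaming Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online debiased lasso produces a two-sided Wald $p$-value after every data batch. The area under the curve of $-\log p$ has been proposed as a summary of overall significance, without an error guarantee. We ask whether this area can be read as a single $p$-value, and which other vertical scales allow such a reading. The areas under $-\log p$ and $p^r$ correspond to the geometric mean and the power mean of order $r$. Under arbitrary dependence these means must be inflated by $e$ and $(1+r)^{1/r}$. We show that the factors can be dropped for jointly Gaussian statistics, whatever their number, weights and correlation. The geometric mean is valid at all levels up to $0.215$. Our main result is that the power mean is valid at all levels below a positive threshold if and only if $r>-1$. For $-1<r<0$ the best threshold has order $(1+r)^{1/2}e^{-1/(1+r)}$, and we locate it within a factor $e+o(1)$ as $r\downarrow-1$. For one-sided $p$-values we give a sufficient threshold in closed form. The proof also extends the Sz\'ekely--Bakirov tail inequality from Gaussian quadratic forms to all $\ell_q$-norms with $q\ge2$.
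\end{abstract}

\noindent{\it Keywords:} Gaussian isoperimetry, generalized mean, interim analysis, merging $p$-values, online debiased lasso.

\section{Introduction}

An analysis of streaming data returns a test result after each batch. For high-dimensional generalized linear models, the online debiased lasso (ODL) of \citet{Luo2021} updates an estimate and its standard error from summary statistics, so that every coefficient has a curve of Wald $p$-values. In their study of 84 monthly batches of crash records, those authors plot $-\log_{10}p$ against time and compare risk factors by the areas under the curves. The same summary is used in low dimensions by \citet{LuoSong2020}. Later work has lowered the memory cost of online inference \citep{Han2024}, removed the restriction on the number of batches \citep{Gao2026} and treated general linear hypotheses \citep{Ham2026}. As far as we know, nobody has asked what the area says about type I error.

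The average height of the curve is minus the logarithm of the geometric mean of the interim $p$-values. Plotting $p^r$ instead leads to the power mean of order $r$. A negative $r$ is attractive in a stream, because the mean is then less diluted by the early batches, in which a real effect cannot yet be seen. \citet{VovkWang2020} proved that a power mean of order $r>-1$ is a valid $p$-value under arbitrary dependence after multiplication by $(1+r)^{1/r}$, which is read as $e$ at $r=0$. They also showed that no smaller constant works for every number of $p$-values. The constant is $4$ at $r=-1/2$ and diverges as $r\downarrow-1$.

Wald statistics are asymptotically jointly Gaussian, so one may hope to do better. Most results in this direction concern heavy-tailed combinations, such as the harmonic mean \citep{Wilson2019} and the Cauchy combination \citep{LiuXie2020}, in the limit of a vanishing level; see \citet{Fang2023}, \citet{Gui2023}, \citet{Gui2025}, \citet{Chakraborty2025} and \citet{YangXue2026}. For a fixed nonsingular correlation matrix and fixed weights, this theory shows that a power mean with $-1<r<0$ is eventually conservative. It does not supply one level that works for all dimensions and correlations. The distinction matters: \citet{Ota2026} shows that the Cauchy combination can lose its calibration at a fixed level as the dimension grows, and \citet{Chen2024} show that the harmonic mean is anti-conservative under many dependence structures. Exact Gaussian inequalities are available for rules based on order statistics, such as the minimum \citep{Sidak1967}; see \citet{Zhang2026} for the Simes rule.

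Two earlier inequalities for averages are closest to our work. \citet{SB2003} proved that, among nonnegative Gaussian quadratic forms with mean one, $\chi^2_1$ has the largest tail beyond $1.5364\ldots$. \citet{Gozlan2017} obtained a sharp tail bound for log-convex functions of a Gaussian vector, which is exact for exponentials of linear forms. Neither settles the case $r<0$, where $p^r$ grows faster than every exponential of the test statistic. The difficulty is that the desired inequality is an equality when all the statistics coincide. An argument that loses anything near this case cannot prove it, and successive looks at a long stream are close to this case.

Our contributions are as follows. (i) The area used by \citet{Luo2021} needs no correction at levels up to $0.215$. This is a short consequence of the Sz\'ekely--Bakirov theorem. (ii) For every $r>-1$, and for no other $r$, the uncorrected power mean of two-sided Gaussian $p$-values is valid below a level that depends on $r$ alone. We determine this level up to a universal constant factor. This is our main result. (iii) For one-sided $p$-values we give explicit sufficient and necessary conditions. (iv) The Sz\'ekely--Bakirov inequality holds for $\ell_q$-norms, with threshold $q+O(1)$.

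The proof compares the quantile function of the area with that of a single test. Its first step is the level-set argument of \citet{Talenti1976}, carried over to Gaussian measure by \citet{Betta2002}. For two-sided tests we use the symmetric isoperimetric inequality of \citet{BJ2020}. The additional idea is to bound the slack in the rearrangement step by the gap between two tail expectations. This yields a closed linear differential inequality for that gap, with no error term, and a Picone-type identity then determines the sign of its derivative.

Section~\ref{sec:method} defines the statistics and Section~\ref{sec:theory} states the results. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:disc} lists what remains open. The proofs are in the Appendix.

\subsection{Notation}
We write $Z$ for a standard normal variable, $\phi$ for its density and $\bPhi$ for its survival function. Let $Q(x)=2\bPhi(x)$, $m(x)=\phi(x)/\bPhi(x)$ and $x_+=\max(x,0)$. For an event $B$, $\EE[Y;B]$ means $\EE[Y\ind_B]$. Since $1/m(x)=\int_0^\infty e^{-xt-t^2/2}dt$, we have
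\begin{equation}\label{eq:tau}
\tau(x):=1-\frac{x}{m(x)}=\int_0^\infty te^{-xt-t^2/2}\,dt,\qquad m'=m(m-x)=m^2\tau .
\end{equation}
Thus $\tau$ decreases strictly from $1$ to $0$ on $[0,\infty)$. We use the convexity of $m$ \citep{Sampford1953} and the classical continued-fraction bounds
\begin{equation}\label{eq:mills}
\frac{x}{x^2+1}<\frac1{m(x)}<\frac{x^2+2}{x(x^2+3)},\qquad x>0 .
\end{equation}
These are equivalent to $(x^2+3)^{-1}<\tau(x)<(x^2+1)^{-1}$.

\section{Methodology}\label{sec:method}

\subsection{Areas and power means}
Suppose that $b$ batches have arrived, with cumulative sample sizes $N_1<\dots<N_b$. Fix one regression coefficient. Let $T_j$ be its ODL estimate after batch $j$ divided by the estimated standard error, and let $P_j=Q(|T_j|)$. The area under the curve of $-\log_{10}P_j$, divided by the length of the time window, is
\[
A=\sum_{j=1}^b w_j(-\log_{10}P_j),\qquad w_j>0,\quad \sum_{j=1}^b w_j=1 .
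\]
The weights are fixed by the arrival times and the quadrature rule, and are nonrandom throughout. Define
\[
M_0=10^{-A}=\prod_{j=1}^bP_j^{w_j},\qquad M_r=\Big(\sum_{j=1}^b w_jP_j^{\,r}\Big)^{1/r}\quad(r\ne0).
\]
So $M_r$ is the $p$-value of the flat curve that has the same area as the observed one, and it is nondecreasing in $r$. We study the test that rejects when $M_r\le\alpha$. Put $f_0=-\log Q$ and $f_r=(1-Q^r)/r$ on $[0,\infty)$. These functions are nonnegative and increasing, and for $\alpha=Q(z)$,
\begin{equation}\label{eq:test}
M_r\le\alpha\quad\Longleftrightarrow\quad\sum_{j=1}^b w_jf_r(|T_j|)\ge f_r(z).
\end{equation}
We write $M_r^+$ for the power mean of the one-sided $p$-values $\bPhi(T_j)$.

\subsection{The validity threshold}
A \emph{Gaussian null model} consists of an integer $b$, weights $w$, and statistics $T_j=Z_j$ that form a centered Gaussian vector with unit variances. The correlation matrix is arbitrary and may be singular. We call the model a \emph{stream} if $\operatorname{corr}(Z_i,Z_j)=(N_i/N_j)^{1/2}$ for $i\le j$, which is the limiting correlation for homogeneous data. Define
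\[
\alpha_0(r)=\sup\big\{a\in[0,1]:\ \PP(M_r\le\alpha)\le\alpha\ \text{for all $\alpha\le a$ and all Gaussian null models}\big\}.
\]
The function $\alpha_0$ is nondecreasing. Below $\alpha_0(r)$, the area can be interpreted from the plot alone, with no knowledge of the batch sizes. One may also pool the curves of several correlated coefficients to test that they all vanish.

All our upper bounds on $\alpha_0$ come from streams with two batches and equal weights. The theorems below are therefore unchanged if $\alpha_0$ is defined using streams only.

\section{Theoretical properties}\label{sec:theory}

We begin with the logarithmic scale.

\begin{theorem}\label{thm:area}
In every Gaussian null model, $\PP(M_r\le\alpha)\le\alpha$ for all $r\ge0$ and $\alpha\le0.215$. For each $\alpha\in[0.285,1)$ there is a stream with two batches in which $\PP(M_0\le\alpha)>\alpha$.
\end{theorem}

For example, a curve whose average height exceeds $-\log_{10}0.05$ is significant at level $0.05$.

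We now turn to the main result. For $-1<r<0$, let $z_*(r)>0$ be the unique solution of
\begin{equation}\label{eq:zstar}
\tau(z_*)=\frac{1+r}{2},
\end{equation}
and put $\alpha_*(r)=Q(z_*(r))$.

\begin{theorem}\label{thm:main}
(i) There is a universal constant $c_0>0$ such that
\[
c_0\,\alpha_*(r)\le\alpha_0(r)\le\alpha_*(r)\qquad\text{for all } -1<r<0 .
\]
(ii) As $r\downarrow-1$,
\[
\alpha_0(r)\ge\{e^{-1}-o(1)\}\,\alpha_*(r),\qquad
\alpha_*(r)\sim e^{3/2}\sqrt{\frac{1+r}{\pi}}\,\exp\Big(-\frac1{1+r}\Big).
\]
(iii) If $r\le-1$, then for every $\alpha\in(0,1)$ there is a stream with two batches in which $\PP(M_r\le\alpha)>\alpha$.

In particular, $\alpha_0(r)>0$ if and only if $r>-1$.
\end{theorem}

\begin{remark}
The bound $\PP(M_r\le\alpha)\le\alpha$ is attained when all $Z_j$ coincide. Hence, below $\alpha_0(r)$, the smallest correction factor valid for all Gaussian null models is exactly $1$, compared with $(1+r)^{1/r}$ under arbitrary dependence.
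\end{remark}

\begin{remark}
The area may be monitored as it accumulates. Fix positive weights with $\sum_{j\ge1}w_j=1$. The running area $\sum_{j\le b}w_jf_r(|Z_j|)$ is nondecreasing in $b$ and is at most the corresponding normalized average. So if $Q(z)<\alpha_0(r)$, the probability that it ever exceeds $f_r(z)$ is at most $Q(z)$.
\end{remark}

The constant $c_0$ depends on a constant of \citet{BJ2020}, and we do not evaluate it. For one-sided $p$-values the classical isoperimetric inequality suffices, and the bounds are explicit.

\begin{theorem}\label{thm:one}
(i) If $-1<r\le-1/2$, $z>0$ and
\[
z^2\ge\frac{2}{1+r}+\frac1{|r|},
\]
then $\PP\{M_r^+\le\bPhi(z)\}\le\bPhi(z)$ in every Gaussian null model. For $r>-1/2$ the same holds when $z\ge\sqrt6$.

(ii) If $-1<r<0$ and $0<z<z_*(r)$, the inequality fails in some stream with two batches. This includes all $z>0$ with $z^2\le2/(1+r)-3$.
\end{theorem}

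\begin{remark}\label{rem:two}
Theorem~\ref{thm:one} also gives an explicit two-sided bound. For $r<0$ we have $Q(|x|)^r\le2^{1+r}\{\bPhi(x)^r+\bPhi(-x)^r\}/2$. Apply the theorem to the $2b$ statistics $\pm Z_j$ with weights $w_j/2$. It follows that $\PP(M_r\le\alpha)\le2^{(1+r)/|r|}\alpha$ whenever the right side is a level covered by part (i).
\end{remark}

To pass from the Gaussian model to data, we assume that the interim statistics are asymptotically linear.

\begin{assumption}\label{as:lin}
Along a sequence of null models, $N_1\to\infty$ and
\[
\max_{j\le b}\Big|T_j-N_j^{-1/2}\sum_{i\le N_j}\zeta_i\Big|\to0\quad\text{in probability}.
\]
In each model the $\zeta_i$ are i.i.d.\ with mean $0$ and variance $1$, and $\EE|\zeta_i|^3$ is bounded along the sequence.
\end{assumption}

This is the form taken by the expansion in Theorem 3 of \citet{Luo2021} when the estimated projection is replaced by its population value and the standard error is consistent. We take it as a hypothesis, required uniformly over the looks, so the next result applies to any online estimator that satisfies it.

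\begin{corollary}\label{cor:odl}
Under Assumption~\ref{as:lin}, $\limsup\PP(M_r\le\alpha)\le\alpha$ for every $r>-1$ and $0<\alpha<\alpha_0(r)$. No further condition on $b$, the batch sizes or the weights is needed.
\end{corollary}

Theorems~\ref{thm:main} and~\ref{thm:one} follow from a comparison theorem for a general vertical scale $f$.

\begin{assumption}\label{as:f}
The function $f$ and the numbers $0<a<z$ satisfy the following.

(A1) $f:[0,\infty)\to[0,\infty)$ is twice continuously differentiable, convex and strictly increasing, and $f+f'+f''=O(e^{\vartheta x^2/2})$ for some $\vartheta<1$.

(A2) The function $c(x)=\{xf'(x)-f''(x)\}/f(x)$ is nondecreasing on $[a,\infty)$, and $c(x)\le c(a)$ for $0<x\le a$.

(A3) Some Lipschitz function $\eta$ on $[a,z]$ with $\eta(a)=0$ satisfies
\[
\int_a^z\{c(x)\eta(x)^2-\eta'(x)^2\}e^{x^2/2}\,dx>0 .
\]
\end{assumption}

Condition (A1) ensures integrability, and (A2) says that $c$ crosses each of its high values once. Condition (A3) requires $z$ to lie somewhat beyond the point where $c$ becomes positive. Lemma~\ref{lem:two} in the Appendix shows that, for smooth $f$, the conclusions below fail at every $s$ with $c(s)<0$.

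\begin{theorem}\label{thm:comp}
There is a universal constant $a_0$ with the following property. Under Assumption~\ref{as:f}, in every Gaussian null model and for every $s\ge z$:

(i) if $f(0)=0$, then $\PP\{\sum_jw_jf((Z_j)_+)\ge f(s)\}\le\bPhi(s)$;

(ii) if $a\ge a_0$, then $\PP\{\sum_jw_jf(|Z_j|)\ge f(s)\}\le2\bPhi(s)$.
\end{theorem}

The choice $f(x)=x^q$ gives a statement about Gaussian norms. For $q\ge2$, let $t_q$ be the infimum of those $t>0$ for which
\begin{equation}\label{eq:lq}
\PP\left(\frac{\|G\|_q^q}{\EE\|G\|_q^q}\ge\frac{z^q}{\EE|Z|^q}\right)\le\PP(|Z|\ge z)
\end{equation}
holds for all $z\ge\sqrt t$ and all nonzero centered Gaussian vectors $G$ of any dimension. \citet{SB2003} found that $t_2=1.5364\ldots$.

\begin{corollary}\label{cor:lq}
There is a universal constant $C_0$ such that $q-1\le t_q\le q+C_0$ for all $q\ge2$. Moreover, $t_q\le q+1+o(1)$ as $q\to\infty$.
\end{corollary}

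\section{Numerical values}\label{sec:num}

Table~\ref{tab} evaluates the formulas in Theorem~\ref{thm:one} and Remark~\ref{rem:two}. No simulation is involved. The gain is largest at the small levels used when many coefficients are screened. At level $10^{-6}$, for instance, the one-sided mean of order $-0.9$ needs no correction, whereas the bound for arbitrary dependence multiplies it by about $13$.

\begin{table}[h]
\centering
\caption{\label{tab}Correction factors and levels. Levels are rounded in the safe direction. The last column applies when the corrected level lies in the range of the third column.}
\begin{tabular}{c|c|cc|c}
 & factor under & \multicolumn{2}{c|}{uncorrected $M_r^+$, Gaussian} & factor for $M_r$\\
$r$ & arbitrary dependence & valid for $\alpha\le$ & can fail at $\alpha=$ & in Remark~\ref{rem:two}\\
\hline\hline
$-0.5$ & $4$ & $0.007$ & $0.16$ & $2$\\
$-0.75$ & $6.35$ & $0.0011$ & $0.013$ & $1.26$\\
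$-0.9$ & $12.9$ & $2.1\times10^{-6}$ & $1.9\times10^{-5}$ & $1.08$
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

The area under the curve of $-\log p$ is a valid measure of significance at the usual levels. At small levels the same is true of the area under $p^r$ exactly when $r>-1$. These guarantees are uniform over the correlation. When the correlation is known, simulating the null distribution gives a less conservative test.

Three questions remain open. First, we have only shown that $0.215\le\alpha_0(0)\le0.285$. Second, a factor $e$ separates our two bounds as $r\downarrow-1$. We expect the upper bound $\alpha_*(r)$ to be the right one, but have not proved it. Third, for two-sided $p$-values and a given $r\in(-1,0)$ we have no numerical lower bound on $\alpha_0(r)$, only the slightly corrected bound of Remark~\ref{rem:two}. A good value of the isoperimetric constant $a_0$ would supply one through Theorem~\ref{thm:comp}.

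\section*{Appendix}

We prove Theorem~\ref{thm:area}, then Theorem~\ref{thm:comp}, and then the remaining results. Two auxiliary lemmas are proved at the end.

\begin{proof}[Proof of Theorem~\ref{thm:area}]
Since $M_r\ge M_0$ for $r\ge0$, it suffices to take $r=0$. The function $u\mapsto f_0(\sqrt u)$ has derivative
\[
\frac{m(\sqrt u)}{2\sqrt u}=\frac{1}{2\{1-\tau(\sqrt u)\}},
\]
which decreases in $u$. It is therefore concave, and Jensen's inequality gives
\[
\sum_jw_jf_0(|Z_j|)\le f_0(\sqrt S),\qquad S=\sum_jw_jZ_j^2 .
\]
Thus $M_0\le Q(z)$ implies $S\ge z^2$. By \citet{SB2003}, a positive semidefinite quadratic form $S$ in centered Gaussian variables with $\EE S=1$ satisfies $\PP(S\ge x)\le\PP(Z^2\ge x)$ for all $x\ge1.5365$. This range contains $z^2$ whenever $Q(z)\le0.215$.

Now take two batches with equal weights and let $N_1/N_2\to0$. The $p$-values become independent, so $\PP(M_0\le\alpha)\to\alpha^2(1-2\log\alpha)$. The function $\alpha(1-2\log\alpha)$ is concave, exceeds $1$ at $0.285$ and equals $1$ at $1$. The limit therefore exceeds $\alpha$ on $[0.285,1)$.
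\end{proof}

Let $\gamma$ be the standard Gaussian measure on $\RR^d$. For a closed convex set $E$ with nonempty interior, let $\Per(E)$ be the integral of the Gaussian density over $\partial E$. We use two isoperimetric inequalities.
\begin{itemize}
\item[(I1)] If $\gamma(E^c)=\bPhi(s)$, then $\Per(E)\ge\phi(s)$ \citep{ST1974,Borell1975}.
\item[(I2)] There is a constant $a_0$, independent of $d$, such that $E=-E$, $\gamma(E^c)=2\bPhi(s)$ and $s\ge a_0$ imply $\Per(E)\ge2\phi(s)$ \citep[Corollary 1 of the arXiv version]{BJ2020}.
\end{itemize}
The second says that the slab has the least perimeter among symmetric sets of measure close to one. Its constant $a_0$ is the one in Theorem~\ref{thm:comp}.

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Write $Z_j=\langle u_j,X\rangle$, where $X\sim\gamma$ and the $u_j$ are unit vectors. In case (i) put $\iota=1$ and $\xi_j=(Z_j)_+$. In case (ii) put $\iota=2$ and $\xi_j=|Z_j|$. Then $\PP(\xi_j>s)=\iota\bPhi(s)$ for $s>0$. Let
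\[
F=\sum_jw_jf(\xi_j),\qquad k(x)=\{xf'(x)-f''(x)\}\ind\{x>0\}.
\]
As a function on $\RR^d$, $F$ is convex with range $[f(0),\infty)$, and in case (ii) it is even. For $t>f(0)$, the set $\{F=t\}$ is the boundary of the convex set $\{F\le t\}$ and has measure zero. Hence $\PP(F>t)$ is continuous and strictly decreasing on $(f(0),\infty)$. Its limit as $t\downarrow f(0)$ is at least $\PP(\xi_1>0)=\iota/2$. So there is a continuous, strictly increasing function $\psi>f(0)$ on $(0,\infty)$ with
\[
\PP\{F>\psi(s)\}=\iota\bPhi(s).
\]
Define
\[
D=f-\psi,\qquad C(s)=\int_s^\infty D(x)\phi(x)\,dx .
\]
The integral is finite because $\EE F<\infty$. We must show that $D(s)\ge0$ for $s\ge z$.

\medskip\noindent\textbf{Step 1: integration by parts.}
For $t>f(0)$ let $J(t)=\sum_jw_j\EE[k(\xi_j);F>t]$, which is bounded and continuous. We claim that for $f(0)<t_1<t_2$,
\begin{equation}\label{eq:energy}
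\EE\big[|\nabla F|^2;\,t_1<F<t_2\big]\le\int_{t_1}^{t_2}J(t)\,dt .
\end{equation}
Put $H=\int_{t_1}^{t_2}\ind\{F>t\}\,dt$. This function is nonnegative and bounded. It is Lipschitz because all $\xi_j$, and hence $\nabla F$, are bounded on $\{F\le t_2\}$. The left side of \eqref{eq:energy} equals
\[
\EE\langle\nabla F,\nabla H\rangle=\sum_jw_j\EE\langle\nabla f(\xi_j),\nabla H\rangle .
\]
In the $j$-th term, fix the component of $X$ orthogonal to $u_j$, and let $h(x)$ be the value of $H$ when $Z_j=x$. Since $(f'\phi)'=-k\phi$ on $(0,\infty)$ and $f'\phi$ vanishes at infinity,
\[
\int_0^\infty f'h'\phi\,dx=-f'(0)\phi(0)h(0)+\int_0^\infty kh\phi\,dx\le\int_0^\infty kh\phi\,dx .
\]
In case (i) the negative half-line contributes nothing. In case (ii) it is handled by applying the same formula to $h(-x)$. Thus $\EE\langle\nabla f(\xi_j),\nabla H\rangle\le\EE[k(\xi_j)H]$, and \eqref{eq:energy} follows from Fubini's theorem.

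\medskip\noindent\textbf{Step 2: isoperimetry.}
Let $a\le s_1<s_2$ and $t_i=\psi(s_i)$. For $t\in[t_1,t_2]$, (I1) in case (i) and (I2) in case (ii) give $\Per(\{F\le t\})\ge\iota\phi(s_2)$. By the coarea formula, the Cauchy--Schwarz inequality and \eqref{eq:energy},
\begin{align*}
\{\iota\phi(s_2)(t_2-t_1)\}^2
&\le\big(\EE[|\nabla F|;\,t_1<F<t_2]\big)^2\\
&\le\PP(t_1<F<t_2)\int_{t_1}^{t_2}J(t)\,dt
\le\iota\phi(s_1)(s_2-s_1)\int_{t_1}^{t_2}J(t)\,dt .
\end{align*}
Dividing by $(t_2-t_1)(s_2-s_1)$ shows that $\psi$ is locally Lipschitz on $[a,\infty)$. Letting $s_2\downarrow s_1$ gives
\begin{equation}\label{eq:talenti}
\iota\phi(s)\psi'(s)\le J(\psi(s))\qquad\text{for almost every }s\ge a .
\end{equation}

\medskip\noindent\textbf{Step 3: a closed inequality for $C$.}
Fix $s\ge a$. Let $B=\{F>\psi(s)\}$ and $B_j=\{\xi_j>s\}$. These events have equal probabilities, and $\EE[F;B]=\iota\int_s^\infty\psi\phi$. Therefore
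\begin{equation}\label{eq:C}
\iota C(s)=\sum_jw_j\EE\big[f(\xi_j)(\ind_{B_j}-\ind_B)\big]
=\sum_jw_j\EE\big[\{f(\xi_j)-f(s)\}(\ind_{B_j}-\ind_B)\big].
\end{equation}
The last integrands are nonnegative, so $C(s)\ge0$.

If $C(s)=0$, then $B_j=B$ almost surely for every $j$. This forces the $u_j$ to be equal, up to sign in case (ii). Then $F=f(\xi_1)$ and the theorem holds with equality. We may thus assume that $C>0$ on $[a,\infty)$.

For $x>0$ we have $k(x)-c(s)f(x)=f(x)\{c(x)-c(s)\}$. By (A2), this is nonnegative for $x>s$ and nonpositive for $x\le s$. At $x=0$ the left side vanishes in case (i), while $\{\xi_j=0\}$ is a null event in case (ii). Hence, almost surely,
\[
\{k(\xi_j)-c(s)f(\xi_j)\}(\ind_{B_j}-\ind_B)\ge0 .
\]
Take expectations and average over $j$. Since $\EE[k(\xi_j);B_j]=\iota f'(s)\phi(s)$, equation \eqref{eq:C} yields
\[
J(\psi(s))\le\iota f'(s)\phi(s)-\iota c(s)C(s).
\]
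Combining this with \eqref{eq:talenti}, we obtain, almost everywhere on $[a,\infty)$,
\begin{equation}\label{eq:system}
\phi D'\ge cC,\qquad C'=-\phi D .
\end{equation}

\medskip\noindent\textbf{Step 4: the sign of $D$.}
The function $\eta^2D/C$ is Lipschitz on $[a,z]$ and vanishes at $a$. By \eqref{eq:system}, almost everywhere,
\[
\Big(\frac{\eta^2D}{C}\Big)'
=\frac{\eta^2D'}{C}+\phi\Big(\frac{\eta D}{C}+\frac{\eta'}{\phi}\Big)^2-\frac{\eta'^2}{\phi}
\ge\frac{c\eta^2-\eta'^2}{\phi}.
\]
Integrating and using (A3) gives $\eta(z)^2D(z)/C(z)>0$, so $D(z)>0$.

Condition (A3) also forces $c$ to be positive somewhere in $[a,z]$, and then $c>0$ on $[z,\infty)$ by (A2). By \eqref{eq:system}, $D$ is nondecreasing there. Hence $D(s)>0$ for all $s\ge z$.
\end{proof}

The next lemma supplies the counterexamples. The one after it verifies (A3) when $c$ changes sign far from the origin.

\begin{lemma}\label{lem:two}
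Let $f$ be smooth on $(0,\infty)$ with $f'>0$, and suppose that $f''(z)>zf'(z)$ at some $z>0$. Then in a stream with two batches and $N_1/N_2$ close enough to $1$,
\[
\PP\{Z_1>0,\ Z_2>0,\ f(Z_1)+f(Z_2)\ge2f(z)\}>\bPhi(z).
\]
By symmetry, also $\PP\{f(|Z_1|)+f(|Z_2|)\ge2f(z)\}>2\bPhi(z)$.
\end{lemma}

\begin{lemma}\label{lem:test}
Consider a family of continuous functions $c$ and numbers $z_*\to\infty$ and $K\in[z_*^{-3},1]$. Suppose that $c(x)=K(x^2-z_*^2)\{1+o(1)\}$ uniformly on $[z_*-2,z_*+1]$. Then, for each fixed $y>1$, (A3) eventually holds with $a=z_*-2$ and $z=(z_*^2+2y)^{1/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r<0$, and put $\kappa=-r$, $\epsilon=1+r$ and $f=Q^{-\kappa}$. The event $\{M_r\le Q(z)\}$ is $\{\sum_jw_jf(|Z_j|)\ge f(z)\}$. We have $f'=\kappa mf$ and $f''=\kappa(m'+\kappa m^2)f$. Since $xm=m^2-m'$ by \eqref{eq:tau},
\begin{equation}\label{eq:g}
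c=\kappa g,\qquad g=\epsilon m^2-2m'=m^2(\epsilon-2\tau).
\end{equation}
If $r\le-1$, then $g<0$ everywhere, and Lemma~\ref{lem:two} proves (iii). If $-1<r<0$, then $g<0$ on $(0,z_*)$, and Lemma~\ref{lem:two} gives $\alpha_0(r)\le\alpha_*(r)$.

Now let $\epsilon\downarrow0$. Expanding $e^{-t^2/2}$ in \eqref{eq:tau} gives, as $x\to\infty$,
\[
\tau=x^{-2}-3x^{-4}+O(x^{-6}),\qquad\tau'=-2x^{-3}+O(x^{-5}),\qquad m=x+O(x^{-1}).
\]
Thus $1/\tau=x^2+3+O(x^{-2})$, and \eqref{eq:zstar} gives $z_*^2=2/\epsilon-3+O(\epsilon)$. The formula for $\alpha_*(r)$ follows from $Q(z_*)\sim2\phi(z_*)/z_*$.

We verify Assumption~\ref{as:f} with $a=z_*-2$, which exceeds $a_0$ for small $\epsilon$. Condition (A1) holds because $\kappa<1$. The expansions above give
\[
mm'=m^3\tau=x\{1+O(x^{-2})\},\qquad m''=m^2(2m\tau^2+\tau')=O(x^{-3}).
\]
On $[z_*/2,\infty)$ we have $x^{-2}=O(\epsilon)$. Hence $g'=2\epsilon mm'-2m''=2\epsilon x\{1+O(\epsilon)\}$ uniformly there. So $g$ is increasing on this interval, and since $g(z_*)=0$,
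\begin{equation}\label{eq:glocal}
g(x)=\epsilon(x^2-z_*^2)\{1+O(\epsilon)\},\qquad x\ge z_*/2 .
\end{equation}
In particular $g(a)\to0$. For $0\le x\le z_*/2$, convexity gives $m'(x)\ge m'(0)=2/\pi$, so
\[
g(x)\le\epsilon\,m(z_*/2)^2-\frac4\pi=\frac12-\frac4\pi+o(1)<g(a).
\]
This proves (A2).

Fix $y>1$. By \eqref{eq:glocal} and $\kappa\to1$, Lemma~\ref{lem:test} applies with $K=\epsilon\sim2z_*^{-2}$. It gives (A3) with $z^2=z_*^2+2y$. Theorem~\ref{thm:comp}(ii) now yields
\[
\alpha_0(r)\ge Q(z)=\{e^{-y}+o(1)\}\,\alpha_*(r).
\]
Letting $y\downarrow1$ proves (ii).

Finally, choose $r_0\in(-1,0)$ such that $\alpha_0(r)\ge\alpha_*(r)/3$ on $(-1,r_0]$. For $r_0\le r<0$, monotonicity gives $\alpha_0(r)\ge\alpha_*(r_0)/3$, while $\alpha_*(r)\le1$. So (i) holds with $c_0=\alpha_*(r_0)/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Keep $\kappa=-r$ and $\epsilon=1+r$, and let $Y=\bPhi^{-\kappa}$. Part (ii) follows from Lemma~\ref{lem:two} applied to $Y$, together with \eqref{eq:g}. The bound $z_*^2>2/\epsilon-3$ comes from \eqref{eq:mills}.

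For (i), monotonicity in $r$ lets us assume $1/2\le\kappa<1$. Put $z_1=(2/\epsilon+1/\kappa)^{1/2}$. Then $z_1^2\ge6$ and $1+\kappa z_1^2=2/\epsilon$. We apply Theorem~\ref{thm:comp} to $f(x)=xe^{\kappa x^2/2}$ and then compare $Y$ with $f$.

\medskip\noindent\textbf{Step 1: the scale $f$.}
Here $f(0)=0$ and $c(x)=1-3\kappa+\kappa\epsilon x^2$, so (A1) and (A2) hold for every $a>0$. Let $\nu=1+1/\kappa$ and $\eta_0(x)=x^\nu e^{-\epsilon x^2/2}$. Then $z_1^2=\nu/\epsilon$ and $\eta_0(0)=\eta_0'(z_1)=0$. Differentiation gives
\[
\eta_0''+x\eta_0'+c\eta_0=\frac1\kappa\Big(\frac{\nu}{x^2}-\epsilon\Big)\eta_0>0\qquad\text{on }(0,z_1).
\]
Integrating by parts,
\[
\int_0^{z_1}(c\eta_0^2-\eta_0'^2)e^{x^2/2}dx=\int_0^{z_1}\eta_0(\eta_0''+x\eta_0'+c\eta_0)e^{x^2/2}dx>0 .
\]
By continuity, (A3) holds on $[a,z_1]$ with $\eta=\eta_0-\eta_0(a)$ for small $a>0$. Therefore
\begin{equation}\label{eq:fvalid}
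\PP\Big\{\sum_jw_jf((Z_j)_+)\ge f(z)\Big\}\le\bPhi(z),\qquad z\ge z_1 .
\end{equation}

\medskip\noindent\textbf{Step 2: comparison with $Y$.}
Fix $z\ge z_1$ and define
\[
\Delta(x)=\frac{f(x_+)-f(z)}{f'(z)}-\frac{Y(x)-Y(z)}{Y'(z)} .
\]
If $\Delta\ge0$ on $\RR$, then $\sum_jw_jY(Z_j)\ge Y(z)$ implies the event in \eqref{eq:fvalid}, and (i) follows. Since $\Delta(x)\ge\Delta(0)$ for $x<0$, we need only consider $x\ge0$.

We first show that $\Delta(0)\ge0$. We have
\[
\Delta(0)=\frac{1-Q(z)^\kappa}{\kappa m(z)}-\frac{z}{1+\kappa z^2}.
\]
As $zm(z)<z^2+1$, it is enough that $(1+\kappa z^2)Q(z)^\kappa\le\epsilon$. By \eqref{eq:mills},
\[
Q(z)e^{z^2/2}=\frac{\sqrt{2/\pi}}{m(z)}\le\frac{\sqrt{2/\pi}}{m(\sqrt6)}<0.3 .
\]
The function $(1+u)e^{-u/2}$ decreases for $u\ge1$, and $\epsilon^{-2}e^{-1/\epsilon}$ increases on $(0,1/2]$. Using $\kappa\ge1/2$ and $\kappa z^2\ge2/\epsilon-1$, we get
\[
\epsilon^{-1}(1+\kappa z^2)Q(z)^\kappa\le2\sqrt{0.3}\;\epsilon^{-2}e^{1/2-1/\epsilon}\le8\sqrt{0.3}\,e^{-3/2}<1 .
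\]

Next let $\varrho=f'/Y'$ on $[0,\infty)$, so that $\Delta'(x)$ has the sign of $\varrho(x)-\varrho(z)$. Put
\[
\mu=m-x,\qquad\theta=\frac{2\kappa}{1+\kappa}>\kappa,\qquad\lambda=\frac{\theta x}{1+\kappa x^2}.
\]
Then $(\log\varrho)'=(1+\kappa)(\lambda-\mu)$. From $\mu'=\mu^2+x\mu-1$ we obtain
\[
(\lambda-\mu)'-(\lambda+\mu+x)(\lambda-\mu)=\lambda'-\lambda^2-x\lambda+1
=\frac{1+\theta-\theta^2x^2-\kappa(\theta-\kappa)x^4}{(1+\kappa x^2)^2}.
\]
The right side is first positive and then negative. So $\lambda-\mu$, multiplied by a positive integrating factor, first increases and then decreases. Moreover, $\lambda-\mu$ is negative at $0$, and it is positive for all large $x$ because $x\lambda\to\theta/\kappa>1>x\mu$. It therefore changes sign exactly once, at some $x_0$. Hence $\varrho$ decreases strictly on $[0,x_0]$ and increases strictly on $[x_0,\infty)$.

If $z\le x_0$, then $\Delta'>0$ on $(0,z)$, contradicting $\Delta(0)\ge0=\Delta(z)$. So $z>x_0$. It follows that $\Delta$ increases on $[z,\infty)$. On $[0,z]$ it either decreases, or increases and then decreases. As $\Delta(0)\ge0$ and $\Delta(z)=0$, we conclude that $\Delta\ge0$.
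\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:odl}]
We use the coupling of \citet{Sakhanenko1985}. Given independent centered variables $X_i$, there are independent centered normal variables $X_i'$ with the same variances, on an extended probability space, such that
\[
\EE\max_n\Big|\sum_{i\le n}(X_i-X_i')\Big|^3\le L\sum_i\EE|X_i|^3
\]
for a universal constant $L$. Apply this to $X_i=\zeta_i/d_i$, where $d_i=\max(i,N_1)^{1/2}$, and note that $\sum_id_i^{-3}\le3N_1^{-1/2}$. We obtain i.i.d.\ standard normal variables $G_i$ with
\[
V=\max_{n\le N_b}\Big|\sum_{i\le n}\frac{\zeta_i-G_i}{d_i}\Big|\to0\quad\text{in probability}.
\]
Summation by parts gives $|\sum_{i\le n}(\zeta_i-G_i)|\le2d_nV$. Thus $Z_j=N_j^{-1/2}\sum_{i\le N_j}G_i$ satisfies $\max_j|T_j-Z_j|\to0$ in probability.

Write $\alpha=Q(z)$, and take $0<z'<z$ with $Q(z')<\alpha_0(r)$. For $\delta>0$, \eqref{eq:test} and Markov's inequality give
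\[
\PP(M_r\le\alpha)\le\PP\big(\max_j|T_j-Z_j|>\delta\big)+Q(z')+\frac{\EE\{f_r(|Z|+\delta)-f_r(|Z|)\}}{f_r(z)-f_r(z')}.
\]
Since $r>-1$, the variable $f_r(|Z|+1)$ is integrable, so the last term tends to zero with $\delta$. Take the upper limit along the sequence, then let $\delta\downarrow0$ and $z'\uparrow z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lq}]
Discard coordinates of variance zero, write $G_j=\sigma_jZ_j$, and put $w_j=\sigma_j^q/\sum_i\sigma_i^q$. The event in \eqref{eq:lq} is $\{(\sum_jw_j|Z_j|^q)^{1/q}\ge z\}$. Every Gaussian null model arises in this way, so $t_q$ is nondecreasing in $q$.

For $f(x)=x^q$ we have $c(x)=q\{1-(q-1)/x^2\}$. This function is increasing and vanishes at $z_*=(q-1)^{1/2}$. Lemma~\ref{lem:two} gives $t_q\ge q-1$. As $q\to\infty$, Lemma~\ref{lem:test} applies with $K=1$. For each $y>1$, Theorem~\ref{thm:comp}(ii) then gives $t_q\le q-1+2y$ for all large $q$. Monotonicity extends the bound $t_q\le q+C_0$ to all $q\ge2$.
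\end{proof}

It remains to prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Define $\delta>0$ by $(N_1/N_2)^{1/2}=1-2\delta^2$. We may write $Z_1,Z_2=\sqrt{1-\delta^2}\,U\pm\delta V$ with $U$ and $V$ independent and standard normal. By the implicit function theorem, for small $|y|$ the equation $f(x+y)+f(x-y)=2f(z)$ has a smooth even solution
\[
x(y)=z-\frac{f''(z)}{2f'(z)}\,y^2+O(y^4).
\]
For small $\delta$, the event in the lemma contains the event that $|V|\le\delta^{-1/2}$ and $\sqrt{1-\delta^2}\,U\ge x(\delta V)$. On $\{|V|\le\delta^{-1/2}\}$,
\[
\frac{x(\delta V)}{\sqrt{1-\delta^2}}=z+\frac{\delta^2}{2}\Big\{z-\frac{f''(z)}{f'(z)}V^2\Big\}+O\{\delta^4(1+V^4)\}.
\]
Condition on $V$ and expand $\bPhi$, whose second derivative is bounded. The truncation of $V$ contributes an exponentially small error. The probability is therefore at least
\[
\bPhi(z)+\frac{\delta^2}{2}\phi(z)\Big\{\frac{f''(z)}{f'(z)}-z\Big\}+O(\delta^4),
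\]
which exceeds $\bPhi(z)$ for small $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Take $\eta(x)=\min(x-a,1)$ and multiply the integral in (A3) by $e^{-z_*^2/2}$. The interval $[z_*-2,z_*-1]$ contributes $O(z_*e^{-z_*})$. On $[z_*-1,z]$ we have $\eta=1$. Substituting $t=(x^2-z_*^2)/2$, this interval contributes
\[
\frac{2K}{z_*}\Big\{\int_{-\infty}^yte^t\,dt+o(1)\Big\}=\frac{2K}{z_*}\{(y-1)e^y+o(1)\}.
\]
Since $y>1$ and $K/z_*\ge z_*^{-4}$, the sum is eventually positive.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barchiesi and Julin(2020)]{BJ2020}
Barchiesi, M. and Julin, V. (2020). Symmetry of minimizers of a Gaussian isoperimetric problem. \emph{Probab. Theory Related Fields} 177, 217--256. arXiv:1805.03161.

\bibitem[Betta et al.(2002)]{Betta2002}
Betta, M. F., Brock, F., Mercaldo, A. and Posteraro, M. R. (2002). A comparison result related to Gauss measure. \emph{C. R. Math. Acad. Sci. Paris} 334, 451--456.

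\bibitem[Borell(1975)]{Borell1975}
Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.

\bibitem[Chakraborty et al.(2025)]{Chakraborty2025}
Chakraborty, P., Guo, F. R., Shedden, K. and Stoev, S. (2025). On the universal calibration of heavy-tailed combination tests. arXiv:2509.12066.

\bibitem[Chen et al.(2024)]{Chen2024}
Chen, Y., Wang, R., Wang, Y. and Zhu, W. (2024). Sub-uniformity of harmonic mean p-values. arXiv:2405.01368.

\bibitem[Fang et al.(2023)]{Fang2023}
Fang, Y., Chang, C., Park, Y. and Tseng, G. C. (2023). Heavy-tailed distribution for combining dependent $p$-values with asymptotic robustness. \emph{Statist. Sinica} 33. arXiv:2103.12967.

\bibitem[Gao et al.(2026)]{Gao2026}
Gao, J., Peng, L., Guo, X. and Lian, H. (2026). Renewable lasso without batch-number constraints: a gradient-enhanced approach. arXiv:2606.11738.

\bibitem[Gozlan et al.(2017)]{Gozlan2017}
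Gozlan, N., Madiman, M., Roberto, C. and Samson, P.-M. (2017). Deviation inequalities for convex functions motivated by the Talagrand conjecture. \emph{Zap. Nauchn. Sem. POMI} 457, 168--182.

\bibitem[Gui et al.(2023)]{Gui2023}
Gui, L., Jiang, Y. and Wang, J. (2023). Aggregating dependent signals with heavy-tailed combination tests. arXiv:2310.20460.

\bibitem[Gui et al.(2025)]{Gui2025}
Gui, L., Mao, T., Wang, J. and Wang, R. (2025). Validity and power of heavy-tailed combination tests under asymptotic dependence. arXiv:2508.05818.

\bibitem[Ham et al.(2026)]{Ham2026}
Ham, D., Yu, M. and Jacobson, T. (2026). Large-scale linear hypothesis testing for high-dimensional online M-estimation. arXiv:2610.07418.

\bibitem[Han et al.(2024)]{Han2024}
Han, R., Luo, L., Luo, Y., Lin, Y. and Huang, J. (2024). Adaptive debiased lasso in high-dimensional generalized linear models with streaming data. arXiv:2405.18284.

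\bibitem[Liu and Xie(2020)]{LiuXie2020}
Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. \emph{J. Amer. Statist. Assoc.} 115, 393--402.

\bibitem[Luo et al.(2021)]{Luo2021}
Luo, L., Han, R., Lin, Y. and Huang, J. (2021). Statistical inference in high-dimensional generalized linear models with streaming data. arXiv:2108.04437. Revised version in \emph{Electron. J. Stat.} 17 (2023), 3443--3471.

\bibitem[Luo and Song(2020)]{LuoSong2020}
Luo, L. and Song, P. X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. \emph{J. R. Stat. Soc. Ser. B} 82, 69--97.

\bibitem[Ota(2026)]{Ota2026}
Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.

\bibitem[Sakhanenko(1985)]{Sakhanenko1985}
Sakhanenko, A. I. (1985). Estimates in an invariance principle. \emph{Trudy Inst. Mat. (Novosibirsk)} 5, 27--44.

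\bibitem[Sampford(1953)]{Sampford1953}
Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.} 24, 130--132.

\bibitem[\v{S}id\'ak(1967)]{Sidak1967}
\v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.

\bibitem[Sudakov and Tsirelson(1974)]{ST1974}
Sudakov, V. N. and Tsirelson, B. S. (1974). Extremal properties of half-spaces for spherically invariant measures. \emph{Zap. Nauchn. Sem. LOMI} 41, 14--24.

\bibitem[Sz\'ekely and Bakirov(2003)]{SB2003}
Sz\'ekely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} 126, 184--202.

\bibitem[Talenti(1976)]{Talenti1976}
Talenti, G. (1976). Elliptic equations and rearrangements. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 3, 697--718.

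\bibitem[Vovk and Wang(2020)]{VovkWang2020}
Vovk, V. and Wang, R. (2020). Combining $p$-values via averaging. \emph{Biometrika} 107, 791--808.

\bibitem[Wilson(2019)]{Wilson2019}
Wilson, D. J. (2019). The harmonic mean $p$-value for combining dependent tests. \emph{Proc. Natl. Acad. Sci. USA} 116, 1195--1200.

\bibitem[Yang and Xue(2026)]{YangXue2026}
Yang, H. and Xue, L. (2026). Asymptotic theory for combining dependent $p$-values for global hypothesis testing. arXiv:2609.30744.

\bibitem[Zhang(2026)]{Zhang2026}
Zhang, X. (2026). Exact Simes inequalities for two-sided Gaussian tests. arXiv:2611.02513.

\end{thebibliography}

\end{document}
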